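# A short proof of strong convergence of an extragradient algorithm for split equilibrium problems and fixed point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the strong convergence theorem of Petrot, Rabbani, Khonchaliew and Dadashi for split equilibrium and fixed point problems in real Hilbert spaces. The assumptions are theirs: the bifunctions are pseudomonotone, weakly continuous, Lipschitz-type continuous and convex in the second variable, the mappings are nonexpansive, a solution exists, and the parameters satisfy their control conditions. All minimization and projection steps are estimated by the same inequality. Convergence then follows by examining a single set of indices. The argument needs no lemma on real sequences, no preliminary proof that the iterates are bounded, and no division into monotone and nonmonotone cases.

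**MSC:** 47H09; 47J25; 65K10; 65K15

**Keywords:** Split equilibrium problem; Pseudomonotonicity; Extragradient method; Viscosity approximation

## 1 Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $D\subset H_2$ are nonempty closed convex sets, and $L:H_1\to H_2$ is a bounded linear operator with adjoint $L^*$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $F(T)$ is the set of fixed points of a mapping $T$. For $f:C\times C\to\mathbb R$, the equilibrium problem [7] asks for a point of

$$\operatorname{EP}(f)=\{p\in C: f(p,y)\ge 0\ \text{ for all } y\in C\}.$$

Tran, Muu and Nguyen [22] studied the extragradient method for pseudomonotone $f$, and Anh [1] combined it with a fixed point iteration. In the split problem of Moudafi [14] and He [11], the image $Lp$ must also solve the equilibrium problem for a second bifunction $g:D\times D\to\mathbb R$. Adding nonexpansive mappings $T:C\to C$ and $S:D\to D$ leads to the problem of finding a point of

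$$\Omega=\{p\in \operatorname{EP}(f)\cap F(T): Lp\in \operatorname{EP}(g)\cap F(S)\}.$$

Dinh, Son and Anh [9] treated this problem for pseudomonotone $f$ and monotone $g$. Petrot, Rabbani, Khonchaliew and Dadashi [17, Theorem 3.2] allowed both bifunctions to be pseudomonotone and obtained strong convergence by means of a viscosity step [13]. Related adaptive and inertial algorithms appear in [10, 21].

The proof in [17] first shows that the iterates are bounded. It then distinguishes two cases, according to whether their distance to the expected limit is eventually nonincreasing. One case is settled by a lemma of Xu [23] and the other by a lemma of Maingé [12].

The shortest alternatives that we know move this work into a quoted result. One can use the lemma of Saejung and Yotkaew [19], which covers both cases in one statement. One can also verify the hypotheses of a general theorem on strongly quasinonexpansive sequences [2, 18]. Such theorems rest on the same scheme of boundedness followed by lemmas on real sequences; see also [3, Lemma 3.3]. For Halpern iterations in $\mathbb R^n$, Barros et al. [4, Lemma 3.1] use another such lemma, whose proof treats the lower and upper limits separately.

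Here we prove the full theorem of [17] without that scheme. Let $a_n$ be the squared distance from the $n$th iterate to the expected limit, and let $\alpha_n$ be the viscosity parameter. We look only at the indices with $a_n-a_{n+1}\le\varepsilon\alpha_n$. There are always infinitely many of them. Along these indices one inequality gives boundedness, vanishing residuals and the final bound on $a_{n+1}$. At every other index $a_n$ decreases.

Several ingredients are classical. Passing to the last exceptional index is Maingé's idea [12], and thresholds proportional to the step size are familiar from subgradient methods [20]. Lemma 2.2 is the three-point inequality (see [8]). Lemma 2.3 is the estimate of [1, 22] with the comparison point left free, as Nemirovski [15] does for operators. Step 2 of the main proof contains the usual demiclosedness argument (see [16]), and Step 3 uses the description of fixed point sets by half-spaces (see [5]). Our contribution is the shorter proof assembled from them, in particular the use of inequality (3.7) in Step 4.

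Section 2 contains the assumptions and two elementary inequalities. Section 3 states and proves the theorem, and Section 4 specializes it to variational inequalities.

## 2 Preliminaries

In this section $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We take only the following textbook facts for granted (see [6]).

- If $\varphi:C\to\mathbb R$ is convex and lower semicontinuous and $x\in H$, then $\varphi+\frac12\|\cdot-x\|^2$ has a unique minimizer on $C$. For $\varphi=0$ it is the metric projection $P_Cx$, and $P_C$ is nonexpansive.
- Bounded sequences in $H$ have weakly convergent subsequences, and $C$ is weakly closed.
- A contraction of a nonempty complete metric space into itself has a unique fixed point.

**Definition 2.1** A bifunction $f:C\times C\to\mathbb R$ satisfies (A1)–(A4) with constants $c_1,c_2>0$ if the following hold for all $x,y,z\in C$:

- (A1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le 0$ (pseudomonotonicity);
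- (A2) $f(x_n,y_n)\to f(x,y)$ whenever $x_n,y_n\in C$, $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ (weak continuity);
- (A3) $f(x,\cdot)$ is convex and subdifferentiable on $C$;
- (A4) $f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2$ (Lipschitz-type continuity).

By (A2) and (A3), all the minimizers used below exist and are unique.

**Lemma 2.2** *Let $\varphi:C\to\mathbb R$ be convex, let $x\in H$, and let $z$ minimize $\varphi+\frac12\|\cdot-x\|^2$ on $C$. Then, for every $p\in C$,*

$$\|z-p\|^2\le\|x-p\|^2-\|x-z\|^2+2[\varphi(p)-\varphi(z)].$$

*Proof* Compare $z$ with $z+s(p-z)$, where $0<s\le1$. Minimality and convexity give

$$0\le s[\varphi(p)-\varphi(z)]+s\langle z-x,p-z\rangle+\tfrac{s^2}{2}\|p-z\|^2.$$

Divide by $s$, let $s\to0$, and use $2\langle z-x,p-z\rangle=\|x-p\|^2-\|x-z\|^2-\|z-p\|^2$. □

For $\varphi=0$ the lemma is equivalent to

$$\langle x-P_Cx,\;p-P_Cx\rangle\le0,\qquad p\in C. \tag{2.1}$$

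**Lemma 2.3** *Let $f$ satisfy (A3) and (A4), and let $y\in C$ and $\lambda>0$. Suppose that $t$ minimizes $\lambda f(y,\cdot)+\frac12\|\cdot-y\|^2$ on $C$ and that $z$ minimizes $\lambda f(t,\cdot)+\frac12\|\cdot-y\|^2$ on $C$. Then, for every $p\in C$,*

$$\|z-p\|^2\le\|y-p\|^2-(1-2\lambda c_1)\|y-t\|^2-(1-2\lambda c_2)\|t-z\|^2+2\lambda f(t,p).$$

*Proof* Two applications of Lemma 2.2 give

$$\begin{aligned}
\|t-z\|^2&\le\|y-z\|^2-\|y-t\|^2+2\lambda[f(y,z)-f(y,t)],\\
\|z-p\|^2&\le\|y-p\|^2-\|y-z\|^2+2\lambda[f(t,p)-f(t,z)].
\end{aligned}$$

Add them and bound $f(y,z)-f(y,t)-f(t,z)$ by (A4). □

## 3 Main results

Let $X$ be either $C$ or $H_1$, and let $h:X\to X$ be a contraction with constant $\rho\in[0,1)$. Let $c_1,c_2$ and $d_1,d_2$ be the constants in (A4) for $f$ and $g$, respectively.

**Algorithm 3.1** ([17]) Take $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n,\mu_n,\delta_n$ such that

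$$0<\underline\lambda\le\lambda_n\le\bar\lambda<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\},\qquad 0<\underline\mu\le\mu_n\le\bar\mu<\min\Big\{\frac1{2d_1},\frac1{2d_2}\Big\},$$

$$0<\underline\delta\le\delta_n\le\bar\delta,\qquad \bar\delta\|L\|^2<1,$$

$$0<\liminf_{n\to\infty}\beta_n\le\limsup_{n\to\infty}\beta_n<1,\qquad \alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.$$

Starting from $x_1\in X$, compute

$$\begin{cases}
w_n=P_D(Lx_n),\\
u_n=\arg\min\{\mu_ng(w_n,u)+\frac12\|u-w_n\|^2:u\in D\},\\
v_n=\arg\min\{\mu_ng(u_n,u)+\frac12\|u-w_n\|^2:u\in D\},\\
y_n=P_C\big(x_n+\delta_nL^*(Sv_n-Lx_n)\big),\\
t_n=\arg\min\{\lambda_nf(y_n,y)+\frac12\|y-y_n\|^2:y\in C\},\\
z_n=\arg\min\{\lambda_nf(t_n,y)+\frac12\|y-y_n\|^2:y\in C\},
\end{cases} \tag{3.1}$$

and set

$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Tz_n\big). \tag{3.2}$$

The setting of [17] is $X=C$. That paper writes $x_1\in H_1$, but a starting point outside $C$ requires $h$ to be defined there. The choice $X=H_1$ covers such starting points, with any extension of $h$ to a contraction, for example $h\circ P_C$. The additional restriction $\alpha_n<1/(2-\rho)$ of [17] will not be needed.

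**Theorem 3.2** *Let $f$ and $g$ satisfy (A1)–(A4) on $C$ and $D$, respectively. Let $T:C\to C$ and $S:D\to D$ be nonexpansive, and assume that $\Omega\ne\emptyset$. Then $\Omega$ is closed and convex, and the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique point $q$ with $q=P_\Omega h(q)$.*

*Proof* Let $\theta\in(0,1)$ be the least of the numbers $\underline\delta$, $1-\bar\delta\|L\|^2$, $1-2\bar\lambda c_i$ and $1-2\bar\mu d_i$ $(i=1,2)$. Define the residual

$$\begin{aligned}
R_n={}&\|Lx_n-w_n\|^2+\|w_n-u_n\|^2+\|u_n-v_n\|^2+\|Sv_n-Ly_n\|^2\\
&+\|x_n-y_n\|^2+\|y_n-t_n\|^2+\|t_n-z_n\|^2.
\end{aligned}$$

Steps 1 and 2 use (3.1) but not (3.2), so they hold for an arbitrary sequence $\{x_n\}$ in $H_1$.

*Step 1. For every $p\in\Omega$,*

$$\|Tz_n-p\|^2\le\|x_n-p\|^2-\theta^2R_n. \tag{3.3}$$

Pseudomonotonicity gives $f(t_n,p)\le0$ and $g(u_n,Lp)\le0$. Since $\|Tz_n-p\|\le\|z_n-p\|$, Lemma 2.3 yields

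$$\|Tz_n-p\|^2\le\|y_n-p\|^2-\theta\big(\|y_n-t_n\|^2+\|t_n-z_n\|^2\big). \tag{3.4}$$

The same argument for $g$ and $S$, followed by Lemma 2.2 with $\varphi=0$ for $w_n$, yields

$$\|Sv_n-Lp\|^2-\|Lx_n-Lp\|^2\le-\theta\big(\|Lx_n-w_n\|^2+\|w_n-u_n\|^2+\|u_n-v_n\|^2\big). \tag{3.5}$$

The point $y_n$ minimizes $y\mapsto-\delta_n\langle Sv_n-Lx_n,Ly\rangle+\frac12\|y-x_n\|^2$ on $C$. Hence, by Lemma 2.2,

$$\begin{aligned}
\|y_n-p\|^2&\le\|x_n-p\|^2-\|x_n-y_n\|^2+2\delta_n\langle Sv_n-Lx_n,Ly_n-Lp\rangle\\
&=\|x_n-p\|^2-\big(\|x_n-y_n\|^2-\delta_n\|Lx_n-Ly_n\|^2\big)-\delta_n\|Sv_n-Ly_n\|^2\\
&\qquad+\delta_n\big(\|Sv_n-Lp\|^2-\|Lx_n-Lp\|^2\big).
\end{aligned} \tag{3.6}$$

The first bracket is at least $\theta\|x_n-y_n\|^2$, the second is bounded by (3.5), and $\delta_n\ge\theta$. Substituting in (3.4) proves (3.3).

*Step 2. If $x_n\rightharpoonup\bar x$, $R_n\to0$ and $x_n-Tz_n\to0$ along a subsequence, then $\bar x\in\Omega$.*

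All limits in this step are taken along that subsequence. The points $y_n,t_n,z_n$ converge weakly to $\bar x$, so $\bar x\in C$. Also $y_n-z_n\to0$ and $z_n-Tz_n\to0$. For any $p\in C$, Lemma 2.3 and $\lambda_n\ge\underline\lambda$ give

$$f(t_n,p)\ge\frac{\|z_n-p\|^2-\|y_n-p\|^2}{2\lambda_n}\to0,$$

so $f(\bar x,p)\ge0$ by (A2). Next, since $\|z_n-T\bar x\|\le\|z_n-Tz_n\|+\|z_n-\bar x\|$, we have

$$\|\bar x-T\bar x\|^2=\lim\big(\|z_n-T\bar x\|^2-\|z_n-\bar x\|^2\big)\le0.$$

Thus $\bar x\in\operatorname{EP}(f)\cap F(T)$. Likewise $w_n,u_n,v_n\rightharpoonup L\bar x$, $w_n-v_n\to0$, and

$$v_n-Sv_n=(v_n-Lx_n)+L(x_n-y_n)+(Ly_n-Sv_n)\to0.$$

The same reasoning therefore gives $L\bar x\in\operatorname{EP}(g)\cap F(S)$.

*Step 3. The set $\Omega$ is closed and convex.*

Let $x$ lie in the closed convex hull of $\Omega$, and apply Step 1 to the constant sequence $x_n=x$. The function $p\mapsto\|Tz_n-p\|^2-\|x-p\|^2$ is continuous and affine, so (3.3) extends to $p=x$. This forces $Tz_n=x$ and $R_n=0$, and Step 2 gives $x\in\Omega$.

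Consequently $P_\Omega h$ is a contraction of $\Omega$ into itself, and it has a unique fixed point $q$.

*Step 4. The sequence of Algorithm 3.1 converges strongly to $q$.*

Put $a_n=\|x_n-q\|^2$, $e=h(q)-q$, $\sigma_n=(1-\alpha_n)\beta_n$ and $\tau_n=(1-\alpha_n)(1-\beta_n)$. Then (3.2) reads

$$x_{n+1}-q=\alpha_ne+\alpha_n\big(h(x_n)-h(q)\big)+\sigma_n(x_n-q)+\tau_n(Tz_n-q).$$

Take the inner product with $2(x_{n+1}-q)$. For the second term, use the contraction property and $2\sqrt{a_na_{n+1}}\le a_n+a_{n+1}$. For the last two, use $2\langle b,c\rangle=\|b\|^2+\|c\|^2-\|b-c\|^2$ and (3.3). We obtain

$$2a_{n+1}\le2\alpha_n\langle e,x_{n+1}-q\rangle+(\alpha_n\rho+1-\alpha_n)(a_n+a_{n+1})-E_n,$$

where

$$E_n=\sigma_n\|x_{n+1}-x_n\|^2+\tau_n\big(\|x_{n+1}-Tz_n\|^2+\theta^2R_n\big)\ge 0.$$

Equivalently,

$$(1-\rho)(a_n+a_{n+1})+\frac{E_n}{\alpha_n}\le\frac{a_n-a_{n+1}}{\alpha_n}+2\langle e,x_{n+1}-q\rangle. \tag{3.7}$$

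Fix $\varepsilon>0$ and let

$$J=\{n: a_n-a_{n+1}\le\varepsilon\alpha_n\}.$$

This set is infinite, because otherwise $\sum\alpha_n=\infty$ would force $a_n\to-\infty$.

For $n\in J$, the right side of (3.7) is at most $\varepsilon+2\|e\|\sqrt{a_{n+1}}$, while the left side is at least $(1-\rho)a_{n+1}$. Hence $a_{n+1}$ is bounded on $J$, and then so is $E_n/\alpha_n$. It follows that $E_n\to0$ along $J$. Since $\sigma_n$ and $\tau_n$ have positive lower limits,

$$x_{n+1}-x_n\to0,\qquad x_n-Tz_n\to0,\qquad R_n\to0\qquad\text{along }J.$$

By Step 2, every weak subsequential limit $\bar x$ of the bounded sequence $\{x_{n+1}\}_{n\in J}$ lies in $\Omega$. It therefore satisfies $\langle e,\bar x-q\rangle\le0$, by (2.1) applied to $q=P_\Omega h(q)$. Thus $\limsup_{n\in J}\langle e,x_{n+1}-q\rangle\le0$, and (3.7) gives

$$\limsup_{n\in J}a_{n+1}\le\frac{\varepsilon}{1-\rho}.$$

For $m>\min J$, let $n(m)$ be the largest element of $J$ smaller than $m$. Since $a_{k+1}<a_k$ for $k\notin J$, we have $a_m\le a_{n(m)+1}$. Since $J$ is infinite, $n(m)\to\infty$. Hence $\limsup_{m\to\infty}a_m\le\varepsilon/(1-\rho)$. As $\varepsilon>0$ was arbitrary, $x_n\to q$. □

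*Remark 3.3* Subdifferentiability was never used. Condition (A2) was used only for the existence of the minimizers and for the limit of $f(t_n,p)$ with $p$ fixed. It may therefore be replaced by lower semicontinuity of each $f(x,\cdot)$ together with weak sequential upper semicontinuity of each $f(\cdot,p)$. The same holds for $g$.

## 4 Application to variational inequality problems

For $A:C\to H_1$, let $\operatorname{VI}(C,A)$ be the set of $p\in C$ such that $\langle Ap,y-p\rangle\ge0$ for all $y\in C$. Following [17], consider these conditions:

- (B1) $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,x-y\rangle\le0$, for $x,y\in C$;
- (B2) $Ax_n\to Ax$ whenever $x_n\rightharpoonup x$ in $C$;
- (B3) $A$ is Lipschitz continuous.

**Theorem 4.1** *Let $A:C\to H_1$ and $B:D\to H_2$ satisfy (B1)–(B3) with Lipschitz constants $L_1,L_2>0$. Let $T:C\to C$ and $S:D\to D$ be nonexpansive, and assume that*

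$$\Omega=\{p\in\operatorname{VI}(C,A)\cap F(T):Lp\in\operatorname{VI}(D,B)\cap F(S)\}\neq\emptyset.$$

*In Algorithm 3.1, take $\bar\lambda<1/L_1$, $\bar\mu<1/L_2$ and*

$$\begin{aligned}
u_n&=P_D(w_n-\mu_nBw_n),&\qquad v_n&=P_D(w_n-\mu_nBu_n),\\
t_n&=P_C(y_n-\lambda_nAy_n),&\qquad z_n&=P_C(y_n-\lambda_nAt_n),
\end{aligned}$$

*keeping the other steps and conditions. Then $\{x_n\}$ converges strongly to $q=P_\Omega h(q)$.*

*Proof* Put $f(x,y)=\langle Ax,y-x\rangle$. Conditions (A1) and (A2) follow from (B1) and (B2), and (A3) holds because $f(x,\cdot)$ is continuous and affine. Moreover,

$$f(x,z)-f(x,y)-f(y,z)=\langle Ax-Ay,z-y\rangle\le\tfrac{L_1}2\big(\|x-y\|^2+\|y-z\|^2\big),$$

so (A4) holds with $c_1=c_2=L_1/2$. The same applies to $g(u,v)=\langle Bu,v-u\rangle$, with $d_1=d_2=L_2/2$. Completing the square turns the minimizations in (3.1) into the stated projections, and Theorem 3.2 applies. □

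The step size bounds in [17, Algorithm 4.1] are printed as $\bar\lambda<L_1$ and $\bar\mu<L_2$. The reduction to Theorem 3.2 requires the reciprocals used above.

## 5 Conclusions

We have proved the main theorem of [17], under its original hypotheses, from the three-point inequality and basic Hilbert space facts. Steps 1 and 2 are the verifications that an appeal to a general convergence theorem would also require, and they already imply that $\Omega$ is closed and convex. Step 4 replaces the boundedness induction, the lemmas of Xu and Maingé, and the two-case analysis by one direct argument based on (3.7). Since the algorithm is unchanged, we refer to [17, Sect. 5] for numerical experiments.
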